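# Powell's correction can destroy the Q-superlinear convergence of the SQP method, and longitudinal updates restore it locally

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the SQP method with unit steps for equality constrained optimization, when its BFGS matrices are kept positive definite by Powell's correction. The solution is assumed to have independent constraint gradients and to satisfy the second order sufficient condition. We show that convergence need not be Q-superlinear, whatever the constant in the correction. This happens for a quartic problem in two variables, from particular starting points, and for piecewise polynomial problems in three variables, on an open set of initial data. Local Q-superlinear convergence holds for all $C^\infty$ problems with a given constraint Jacobian and Hessian of the Lagrangian at the solution if and only if this Hessian is positive definite on the whole space. If it has a negative eigenvalue, convergence may fail to be Q-linear in any fixed number of steps. We then make the update only when the step is nearly tangent to the constraints. For problems with Lipschitz second derivatives, this gives local one-step Q-superlinear convergence from any positive definite initial matrix, with one linearization per iteration.

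**Key words.** BFGS Formula, Constrained Optimization, Powell's Correction, Successive Quadratic Programming, Superlinear Convergence, Update Criterion.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, with $1\le m<n$. Our subject is the local solution of

$$\min\{f(x): c(x)=0\}. \tag{1.1}$$

Write $A(x)$ for the Jacobian of $c$ and $l(x,\lambda):=f(x)+\lambda^Tc(x)$ for the Lagrangian. At a solution $x_*$ with multiplier $\lambda_*$, put $A_*:=A(x_*)$ and $L_*:=\nabla^2_{xx}l(x_*,\lambda_*)$. The second order sufficient condition makes $L_*$ positive definite on $\operatorname{Ker}A_*$, but allows it to be indefinite on $\mathbb R^n$.

The *Successive Quadratic Programming* (SQP) method sets $x_{k+1}:=x_k+\delta_k$, where

$$L_k\delta_k+A(x_k)^T\lambda_{k+1}=-\nabla f(x_k),\qquad A(x_k)\delta_k=-c(x_k). \tag{1.2}$$

The matrix $L_k$ is updated by the BFGS formula from $\delta_k$ and

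$$\gamma_k:=\nabla_xl(x_{k+1},\lambda_{k+1})-\nabla_xl(x_k,\lambda_{k+1}). \tag{1.3}$$

Positive definiteness is preserved only if $\gamma_k^T\delta_k>0$, and this may fail arbitrarily close to $x_*$. The standard remedy, due to Powell (1978,a), replaces $\gamma_k$ by a convex combination of $\gamma_k$ and $L_k\delta_k$. The question is whether the resulting method keeps the Q-superlinear rate of the unconstrained BFGS method:

$$\|x_{k+1}-x_*\|\,/\,\|x_k-x_*\|\longrightarrow0. \tag{1.4}$$

The classical results of this type for positive definite updates assume that $L_*$ is positive definite on $\mathbb R^n$: see Han (1976) and Boggs, Tolle and Wang (1982). Without that assumption, Powell (1978,b) obtained an R-superlinear rate for runs that are assumed to converge, and gave a sufficient condition for two-step Q-superlinear convergence. The survey of Boggs and Tolle (1995) describes this gap. To our knowledge, neither (1.4) nor its two-step version has been proved or disproved for Powell's method.

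The examples of Byrd (1985) and Yuan (1985) do not decide the matter, since they concern reduced methods, which drop part of the Hessian. The recent example of Wu, Wang and Hu (2026) concerns the stabilized SQP method.

Several ways around the difficulty have been developed. Tapia (1988) and Byrd, Tapia and Zhang (1992) use an augmented Lagrangian, and obtain the Q-rate when its parameter exceeds a problem dependent threshold. Nocedal and Overton (1985) obtain (1.4) with a Broyden update that gives up positive definiteness. They also obtain a two-step rate with a reduced BFGS update subject to an *update criterion*. Gurwitz (1994), Biegler, Nocedal and Schmid (1995) and Wagner and Todd (2000) use special approximations of the block of $L_*$ that couples the tangent space to its complement.

Our starting point is the paper of Gilbert (1987). Referring to the ill-conditioning observed by Powell (1984), he avoids the correction altogether. Like Coleman and Conn (1984), he measures curvature only along *longitudinal* displacements, those tangent to the constraints, where it is positive near $x_*$. His method is a reduced one. It needs two linearizations of the constraints per iteration, and he asks for a version that needs one. Reduced methods with one linearization, an update criterion and a second evaluation of $c$ are studied in Gilbert (1988, 1997). Armand and Gilbert (2000) adapt the longitudinal search to the SQP method.

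We prove that Powell's correction does lose the rate (1.4), and that longitudinal information alone suffices to obtain this rate in the ordinary SQP iteration. All our results concern unit steps near a solution at which $A_*$ is surjective and the second order sufficient condition holds.

*Section 2* fixes the notation. In *Section 3*, we exhibit a cycle of three steps that the correction renews forever. With Powell's constant $0.2$, the problem

$$\min\Big\{\tfrac12(u^2-y^2)+u^2y-\tfrac7{18}u^4:\ y-u^3=0\Big\} \tag{1.5}$$

has runs that start arbitrarily close to the local solution $0$ and converge to it, while the upper limit of the ratio in (1.4) is $4/5$. For piecewise polynomial problems in three variables, of any prescribed finite smoothness, the same happens on an open set of initial data.

In *Section 4*, we construct a $C^\infty$ counter-example for every pair $(A_*,L_*)$ with $L_*$ not positive definite. If $L_*$ has a negative eigenvalue, the iterates stall for arbitrarily many consecutive steps.

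In *Section 5*, we update only when $\|c(x_k)\|\le\omega\|\delta_k\|^{3/2}$, where $\omega>0$ is arbitrary. Assuming Lipschitz second derivatives, we prove local convergence with the rate (1.4).

## 2. Hypotheses and notations

We call $x_*$ a *regular solution* if:

- $f$ and $c$ have Lipschitz second derivatives near $x_*$;
- $c(x_*)=0$ and $\nabla_xl(x_*,\lambda_*)=0$;
- $A_*$ is surjective and $L_*$ is positive definite on $\operatorname{Ker}A_*$.

Norms are Euclidean, and inequalities between symmetric matrices are in the semidefinite order. The letter $C$ denotes positive constants that may change from line to line.

Fix $\eta\in(0,1)$; Powell's value is $0.2$. For a symmetric matrix $B$ and vectors $\delta,\gamma$ with $\delta^TB\delta>0$, define

$$\theta:=\frac{1-\eta}{1-\min\{\eta,\ \gamma^T\delta/\delta^TB\delta\}}\in(0,1],\qquad \bar\gamma:=\theta\gamma+(1-\theta)B\delta,$$

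$$U(B,\delta,\gamma):=B-\frac{B\delta\delta^TB}{\delta^TB\delta}+\frac{\bar\gamma\bar\gamma^T}{\bar\gamma^T\delta}. \tag{2.1}$$

The update is *corrected* when $\theta<1$. If $B$ is positive definite, so is $U=U(B,\delta,\gamma)$, and

$$U\delta=\bar\gamma,\qquad \bar\gamma^T\delta=\max\{\gamma^T\delta,\ \eta\,\delta^TB\delta\},\qquad \det U=\frac{\bar\gamma^T\delta}{\delta^TB\delta}\det B\ge\eta\det B. \tag{2.2}$$

The map $U$ is unchanged when $\delta$ and $\gamma$ are multiplied by the same nonzero number. It is Lipschitz on compact subsets of $\{(B,\delta,\gamma):\delta^TB\delta>0\}$.

**Algorithm P.** Choose $x_0$ and a symmetric positive definite $L_0$. For $k\ge0$:

1. Solve (1.2). Stop if $\delta_k=0$.
2. Set $x_{k+1}:=x_k+\delta_k$ and compute $\gamma_k$ by (1.3).
3. Set $L_{k+1}:=U(L_k,\delta_k,\gamma_k)$.

The algorithm is invariant under invertible linear changes of the variables, with $L_0$ transformed by congruence, and under invertible linear recombinations of the constraints. In particular, any fixed $L_0$ becomes the identity in suitable variables.

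## 3. A cycle of three steps

Let $q\ge3$ be an odd integer. For $x=(u,y)\in\mathbb R\times\mathbb R^m$, consider

$$f(x):=\tfrac12u^2-\tfrac12\|y\|^2+u^2a^Ty-\frac{\alpha}{q+1}u^{q+1},\qquad c(x):=y-u^qv(u), \tag{3.1}$$

in two cases.

- **Case I:** $m=1$, $a=1$ and $v(u)\equiv v_+:=1$. The data are polynomials.
- **Case II:** $m=2$, $a=(1,-1)$, $v(u)=v_+:=(1,0)$ for $u\ge0$, and $v(u)=v_-:=(0,1)$ for $u<0$. The data have locally Lipschitz derivatives of order $q-1$.

In both cases $x_*=0$ is a regular solution, with $\lambda_*=0$, $A_*=(0\ \ I)$ and $L_*=\operatorname{diag}(1,-I)$.

For $b>1$, put

$$\kappa:=1-\frac1b,\qquad K(b):=\frac{\kappa^{1-q}-1}{q-1},\qquad K_*:=K(1/\eta),\qquad\Lambda:=qK_*\Big(\frac1\eta-1\Big).$$

Bernoulli's inequality gives $K(b)\ge1/(b-1)$, so $\Lambda\ge q\ge3$. We take

$$\alpha:=\frac{\eta(1+\Lambda)}{2K_*}\ \text{ in Case I},\qquad \alpha:=\frac{\eta}{2K_*}\ \text{ in Case II}. \tag{3.2}$$

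Case I with $q=3$ and $\eta=0.2$ is problem (1.5).

The cycle works as follows. It starts with a matrix that overestimates the longitudinal curvature by a factor close to $1/\eta$. The first step is therefore too short, but its update repairs the matrix. The second step is very accurate, and leaves an error that is oblique to the constraints. The third step meets negative curvature, and the correction brings the overestimate back.

Throughout, we write matrices in the form

$$B=\begin{pmatrix}b&w^T\\ w&M\end{pmatrix},\qquad S:=M-\frac{ww^T}{b}.$$

For a unit vector $v$, let $T_v:=I-(1-\eta)vv^T$. The constants in the next two lemmas depend only on $q$ and $\eta$. We begin with the effect of the third step.

**Lemma 3.1.** *Let $\|v\|=1$, $z\in[\frac14,\frac34]$ and $0<S\le I$. The blocks of $B':=U(\operatorname{diag}(1,S),(z,v),(z,-v))$ satisfy*

$$\begin{gathered}\frac{\lambda_{\min}(S)}{C}\le\frac1\eta-b'\le C\|S\|,\qquad w'=-\Big(\frac1\eta-1\Big)zv+O(\|S\|),\\ S'\le T_vST_v+C\|S\|^2I.\end{gathered} \tag{3.3}$$

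**Proof.** Let $B:=\operatorname{diag}(1,S)$, $\delta:=(z,v)$ and $s:=v^TSv$. Then $\delta^TB\delta=z^2+s$ and $\gamma^T\delta=z^2-1<0$. Hence $\theta=(1-\eta)(z^2+s)/(1+s)$ and $\bar\gamma=(z,g)$, with

$$g=-\theta v+(1-\theta)Sv=-(1-\eta)z^2v+O(\|S\|).$$

Formula (2.1) gives

$$b'=\frac1\eta-\Big(\frac1\eta-1\Big)\frac{s}{z^2+s},\qquad w'=\frac{z\,(g/\eta-Sv)}{z^2+s},$$

which proves the first two assertions.

Given $\xi\in\mathbb R^m$, put $\tau:=-g^T\xi/z^2$ and $X:=(\tau z,\xi)$. Then $\bar\gamma^TX=0$, so

$$\xi^TS'\xi\le X^TB'X=\min_{\tau'}(X-\tau'\delta)^TB(X-\tau'\delta)\le(\xi-\tau v)^TS(\xi-\tau v).$$

Since $\xi-\tau v=(T_v+O(\|S\|))\xi$, the last assertion follows. □

Put $\sigma:=1/(q+2)$ and $\nu:=q-1+\sigma$. Then $2<\nu<q$ and $(q+1)\nu<q^2$. A pair $(x,B)$, with $x=(e,y)$, $e\ne0$ and $B$ positive definite, is called *admissible* if

$$\|y\|\le|e|^\nu,\quad \frac{1+1/\eta}2\le b\le\frac1\eta-|e|^{1/2},\quad\|w\|\le\frac1\eta,\quad\|S\|\le1,\quad\det S\ge|e|^{1/2}.$$

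**Lemma 3.2.** *Start Algorithm P from an admissible pair $(x_0,L_0)=((e,y),B)$ with $|e|$ small enough, and let $v:=v(e)$.*

*(i) We have $x_1=(\kappa e,0)+O(e^2)$ and $x_2=\mu\,(z,v)$, where*

$$\mu=-(q-1)(\kappa e)^q(1+O(e)),\qquad z=K(b)\,(\alpha b+q\,w^Tv)+O(|e|^\sigma). \tag{3.4}$$

*(ii) If moreover $z\in[\frac14,\frac34]$ and $\|S\|$ is small enough, then $(x_3,L_3)$ is admissible, the blocks of $L_3$ satisfy (3.3), and*

$$u_3=-(q-1)(a^Tv)(\kappa e)^{q+1}(1+O(e)). \tag{3.5}$$

**Proof.** Consider a step $\delta=(t,r)$ from $(u,y)$ to $(u_+,y_+)$, and let $\pi(u):=qu^{q-1}v(u)$. System (1.2) reads

$$\begin{aligned}y_+&=u^qv(u)+t\,\pi(u),\\ \lambda&=y-u^2a-wt-Mr,\\ bt+w^Tr&=-u+\alpha u^q-2u\,a^Ty+\pi(u)^T\lambda.\end{aligned} \tag{3.6}$$

After elimination of $r$ and $\lambda$, the coefficient of $t$ is $b+O(u^2)$. Thus $\delta$ and $\lambda$ are $O(\|x\|)$ whenever the matrix is bounded and $b\ge\frac12$. The components of $\gamma$ are

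$$\begin{aligned}\gamma_u&=t-\alpha(u_+^q-u^q)+2a^T(u_+y_+-uy)-\lambda^T(\pi(u_+)-\pi(u)),\\ \gamma_y&=-r+t\,(u+u_+)\,a.\end{aligned} \tag{3.7}$$

If the update is not corrected, the secant equation gives

$$w_+=(\gamma_y-M_+r)/t,\qquad b_+=(\gamma_u-w_+^Tr)/t. \tag{3.8}$$

*First step.* From (3.6),

$$y_1=O(e^q),\quad r=O(|e|^\nu),\quad t=-e/b+O(e^2),\quad\lambda=-wt+O(e^2).$$

So $u_1=\kappa e+O(e^2)$ has the sign of $e$. By (3.7), $\gamma_y/t=O(e)$ and

$$\frac{\gamma_u}{t}=1+he^{q-1}+O(|e|^\nu),\qquad h:=-\alpha\frac{1-\kappa^q}{1-\kappa}-q(1-\kappa^{q-1})\,w^Tv.$$

We have $\gamma^T\delta-\eta\,\delta^TB\delta=t^2(1-\eta b+O(e))$. This is positive because $1-\eta b\ge\eta|e|^{1/2}$, so there is no correction. Formulas (2.1) and (3.8) yield

$$M_1=S+O(e),\qquad w_1=O(e),\qquad b_1=1+he^{q-1}+O(|e|^\nu).$$

*Second step.* Now $r=O(e^q)$, $\lambda=O(e^2)$ and $b_1t=-u_1+\alpha u_1^q+O(e^{q+1})$. Therefore

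$$u_2=(h\kappa+\alpha\kappa^q)e^q+O(|e|^{q+\sigma}),\qquad h\kappa+\alpha\kappa^q=-\kappa(1-\kappa^{q-1})(\alpha b+q\,w^Tv).$$

Also $y_2=\mu v$ with $\mu=u_1^q+qu_1^{q-1}t$. Setting $z:=u_2/\mu$, we obtain (i).

For this step, $\gamma_u/t=1+O(e^2)$ and $\gamma_y/t=\kappa e\,a+O(e^2)$. Both $\gamma^T\delta$ and $\delta^TL_1\delta$ equal $t^2(1+O(e^2))$, so again there is no correction. We get

$$M_2=S+O(e),\qquad w_2=\kappa e\,a+O(e^2),\qquad b_2=1+O(e^2).$$

*Third step.* Here $y_3=O(\mu^q)$ and $b_2t=-u_2+\mu\,w_2^Tv+O(\mu^2)$. Hence $u_3=\mu(\kappa e\,a^Tv+O(e^2))$, which is (3.5) since $|a^Tv|=1$. Moreover,

$$-\delta/\mu=(z,v)+O(e),\qquad-\gamma/\mu=(z,-v)+O(e),\qquad L_2=\operatorname{diag}(1,S)+O(e).$$

As $z\ge\frac14$, the Lipschitz property of $U$ shows that $L_3$ differs by $O(e)$ from the matrix $B'$ of Lemma 3.1. Admissibility gives $\lambda_{\min}(S)\ge\det S\ge|e|^{1/2}$. The error $O(e)$ is therefore absorbed in each of the estimates (3.3).

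It remains to check that $(x_3,L_3)$ is admissible. We have $\|y_3\|=O(|e|^{q^2})\le|u_3|^\nu$. The lower bound on $b_3$ and the upper bounds on $\|w_3\|$ and $\|S_3\|$ follow from (3.3) when $\|S\|$ is small. Finally, (3.3) and (2.2) give

$$1/\eta-b_3\ge|e|^{1/2}/C,\qquad\det S_3=\det L_3/b_3\ge\eta^4|e|^{1/2}.$$

Both quantities exceed $|u_3|^{1/2}=O(e^2)$. □

Call a run of Algorithm P *defective* if $x_k\to0$, the matrices $L_k$ are bounded, their condition numbers grow at least geometrically, and

$$\limsup_{k\to\infty}\ \|x_{k+1}\|/\|x_k\|=1-\eta.$$

**Theorem 3.3.** *Let $\eta\in(0,1)$, let $q\ge3$ be odd, and consider problem (3.1)–(3.2).*

*(i) In Case I, there is a positive definite $L_0$ such that, for every small $\epsilon>0$, the run from $x_0=-\epsilon(z,1)$ is defective for some $z\in[\frac14,\frac34]$.*

*(ii) In Case II, there are a nonempty open set $\mathcal L$ of positive definite matrices and a nonempty open cone $\mathcal C\subset\mathbb R^3\setminus\{0\}$ such that every run with $L_0\in\mathcal L$, $x_0\in\mathcal C$ and $\|x_0\|$ small enough is defective.*

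**Proof.** *Entering the cycle.* Fix a small $s_0>0$ and take

$$L_0:=\begin{pmatrix}1&s_0^2v_+^T\\ s_0^2v_+&s_0I\end{pmatrix},\qquad x_0:=-\epsilon\,(z,v_+),\qquad z\in[\tfrac14,\tfrac34].$$

By (3.6) and (3.7), $u_1=-\epsilon s_0^2+O(\epsilon^2)$, $y_1=O(\epsilon^q)$, and

$$L_1=U(\operatorname{diag}(1,s_0I),(z,v_+),(z,-v_+))+O(s_0^2+\epsilon).$$

Let $\epsilon$ be small compared with $s_0^2$. By Lemma 3.1 and (2.2), the blocks of $L_1$ satisfy

$$\begin{gathered}s_0/C\le1/\eta-b\le Cs_0,\qquad w=-(1/\eta-1)zv_++O(s_0),\\ \|S\|\le2s_0,\qquad\det S\ge\eta^2\det L_0.\end{gathered} \tag{3.9}$$

Thus $u_1<0$ and $(x_1,L_1)$ is admissible for all small $\epsilon$, uniformly in $z$.

*Repeating the cycle.* From now on, let $e_j,b_j,w_j,S_j,v_j,z_j$ denote the quantities of Lemma 3.2 for the cycle that starts at $x_{3j+1}$. Set $z_{-1}:=z$ and $v_{-1}:=v_+$. In Case II, (3.5) shows that the signs of the $e_j$ alternate, so $v_{j-1}^Tv_j=0$. In both cases $\|T_{v_j}T_{v_{j+1}}\|\le\eta$. Hence, as long as Lemma 3.2 (ii) applies and $\|S_j\|$ is small,

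$$\|S_{j+1}\|\le2\|S_j\|,\qquad\|S_{j+2}\|\le\eta^2\|S_j\|+C\|S_j\|^2\le\eta\|S_j\|. \tag{3.10}$$

By induction, if $z_{-1},\dots,z_{j-1}\in[\frac14,\frac34]$, then cycle $j$ starts from an admissible pair with $\|S_j\|\le4s_0$ and $|e_j|\le2^{-j}|e_0|$. Inserting (3.3), or (3.9) when $j=0$, into (3.4) and using (3.2), we find

$$z_j-\tfrac12=\begin{cases}-\Lambda\,(z_{j-1}-\tfrac12)+O(s_0+|e_0|^\sigma)&\text{in Case I},\\ O(s_0+|e_0|^\sigma)&\text{in Case II}.\end{cases} \tag{3.11}$$

Choose $s_0$, and then $\epsilon$, so small that the error terms are at most $\frac18$.

Suppose that all the $z_j$ lie in $[\frac14,\frac34]$. Then $x_k\to0$, $S_j\to0$ geometrically by (3.10), and $b_j\to1/\eta$. The error ratio tends to $1-\eta$ on the first step of the cycles and to $0$ on the other two. The three matrices of cycle $j$ are uniformly bounded, have first entry at least $\frac12$, and have smallest eigenvalue at most $\|S_j\|+O(e_j)$. So the run is defective.

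*Case I.* Let $J_0:=[\frac14,\frac34]$. Suppose that $J_j$ is a closed interval of values of $z$ on which $z_{-1},\dots,z_{j-1}\in[\frac14,\frac34]$, and that $z_{j-1}$ takes the values $\frac14$ and $\frac34$ at its ends. Then $z_j$ is a continuous function of $z\in J_j$. By (3.11) and $\Lambda\ge3$, it exceeds $\frac34$ at one end and is below $\frac14$ at the other. Hence $J_j$ contains an interval $J_{j+1}$ with the same properties for the index $j+1$. Any $z\in\bigcap_jJ_j$ gives a defective run.

*Case II.* By (3.11), all the $z_j$ stay in $[\frac14,\frac34]$. Now write $x_0=-\epsilon d$, and let $(d,L_0)$ vary near the values used above with $z=\frac12$. Up to uniform $O(\epsilon)$ terms, $u_1/\epsilon$ and $L_1$ are continuous functions of $(d,L_0)$, and $y_1=O(\epsilon^q)$ still holds. So $u_1<0$, admissibility and (3.9) persist on a neighborhood that does not depend on $\epsilon$. The rest of the proof used nothing else about the initial data. □

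## 4. Arbitrarily long stalls

The runs of Section 3 are still superlinear in two steps. We now let several corrections accumulate before the next longitudinal step. As in the unconstrained counter-examples of Yuan (1984) and Dai (2002), we construct the iterates first and the functions afterwards.

Let $\ell\in\{0,1\}$ and $L_*:=\operatorname{diag}(1,-\ell)$. For $\xi=(\xi_u,\xi_y)\in\mathbb R^2$, put $Q(\xi):=\frac12\xi^TL_*\xi$. Suppose that, near each iterate $x_k$, the problem is a translate of

$$\min\{Q(\xi):\xi_y=0\},$$

and let $\xi_k$ be the *offset* of $x_k$ from the center of this translate. If $(b,w)$ is the first row of $L_k$, then (1.2) and (1.3) become

$$\xi_k+\delta_k=\Big(\frac{(b-1)\xi_{k,u}+w\,\xi_{k,y}}{b},\ 0\Big),\qquad L_{k+1}=U\big(L_k,\delta_k,L_*(\xi_{k+1}-\xi_k)\big). \tag{4.1}$$

A step is *exact* if $\xi_k+\delta_k=0$. A *restarted run* is a sequence $(\xi_k,L_k)$ satisfying (4.1), with $L_0=I$ and $\xi_k\ne0$, in which $\xi_{k+1}=\xi_k+\delta_k$ after every step that is not exact. The first offset, and the offset after each exact step, are free. We call them *restart vectors*. They divide the run into *blocks*.

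**Lemma 4.1.** *Consider a construction of restarted runs in which every block is finite, the norms of the offsets decrease strictly within each block, and each restart vector can be taken arbitrarily small once the preceding blocks are fixed. Then there is a $C^\infty$ map $\Psi:\mathbb R^2\to\mathbb R^2$, with $\Psi(x)-x$ vanishing to infinite order at $0$, that has the following property.*

*For $f:=Q\circ\Psi$ and $c:=\Psi_y$, Algorithm P has runs with $L_0=I$ that start arbitrarily close to $0$ and converge to $0$. Each of them has the same matrices as one of the constructed restarted runs, and satisfies $x_k=\xi_k+o(\|\xi_k\|)$.*

**Proof.** We build countably many restarted runs at once. Enumerate all their blocks by $i=1,2,\dots$, respecting the order within each run. Let $\zeta_i$ be the restart vector of block $i$ and $X_i$ its set of offsets. Let $8\rho_i$ be the least distance between two points of $X_i\cup\{0\}$. Choose the restart vectors successively so that

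$$\|\zeta_1\|\le1,\qquad\|\zeta_{i+1}\|\le\rho_i^{\,i+1}. \tag{4.2}$$

Let $p_i$ be the sum of the restart vectors of the later blocks of the same run. Since $\rho_i\le\|\zeta_i\|/8$, we have $\|p_i\|\le2\rho_i^{\,i+1}\le\rho_i/4$.

The balls of radius $\rho_i$ centered at $p_i+\xi$, for $\xi\in X_i$, are disjoint and lie in the annulus $6\rho_i\le\|x\|\le2\|\zeta_i\|$. These annuli are disjoint too. Take a $C^\infty$ function $\chi$ supported in the unit ball and equal to $1$ near $0$, and set

$$\Psi(x):=x-\sum_i\sum_{\xi\in X_i}\chi\Big(\frac{x-p_i-\xi}{\rho_i}\Big)p_i.$$

On the $i$-th annulus, the derivatives of order $s\le i$ of $\Psi(x)-x$ are bounded by $C_s\rho_i^{\,i+1-s}\le C_s\|x\|^{i+1-s}$. So $\Psi$ is $C^\infty$, and $\Psi(x)-x$ vanishes to infinite order at $0$.

For $\xi_k$ in block $i$, put $x_k:=p_i+\xi_k$. Near $x_k$ we have $\Psi(x)=x-p_i$, so (4.1) describes Algorithm P. Inside a block, $x_k+\delta_k=x_{k+1}$. After an exact step, $x_k+\delta_k=p_i=p_{i'}+\zeta_{i'}=x_{k+1}$, where $i'$ is the next block of the run. The remaining assertions follow from (4.2) and the bound on $p_i$. □

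**Theorem 4.2.** *Let $\eta\in(0,1)$ and $1\le m<n$. Let $A_*$ be a surjective $m\times n$ matrix, and let $L_*$ be symmetric and positive definite on $\operatorname{Ker}A_*$, but not on $\mathbb R^n$. Then there are a $C^\infty$ problem with these two matrices at the regular solution $x_*=0$, a positive definite $L_0$, and starting points arbitrarily close to $0$, from which Algorithm P converges to $0$ with*

$$\limsup_{k\to\infty}\ \|x_{k+1}\|/\|x_k\|>0.$$

*If $L_*$ has a negative eigenvalue, they can be chosen so that $(L_k)$ is unbounded and*

$$\limsup_{k\to\infty}\ \|x_{k+N}\|/\|x_k\|\ge1\qquad\text{for every }N\ge1. \tag{4.3}$$

**Proof.** *Reduction to two variables.* The space $\mathbb R^n$ is the direct sum of $\operatorname{Ker}A_*$ and its $L_*$-orthogonal complement. By invariance, we may assume that $A_*=(0\ \ I)$ and $L_*=\operatorname{diag}(I,D)$, where $D$ is diagonal with entries in $\{1,0,-1\}$. Select one tangent variable, and one variable whose entry in $D$ is $-\ell$, with $\ell=1$ if possible and $\ell=0$ otherwise.

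In the other variables, take $f$ quadratic and $c$ linear. With $L_0=I$, these variables stay zero if they start at zero, and $L_k$ stays block diagonal. It is therefore enough to give a construction to which Lemma 4.1 applies.

*Longitudinal steps.* Suppose that the offset is $(e,0)$ and $b>1$. The step multiplies the offset by $1-1/b$, and $\gamma=\delta$. By (2.2), the new first entry is $\max\{1,\eta b\}$. When this equals $1$, the update is not corrected and the new first row is $(1,0)$. So, after finitely many steps, the matrix has the form $\operatorname{diag}(1,S)$ and the next step is exact.

Let $(e,0)$ now be the offset at this exact step, and let $\zeta$ be a small restart vector. The update is not corrected, and the secant equation gives the new first row

$$(b,w)=(1-\zeta_u/e,\ \ \ell\,\zeta_y/e). \tag{4.4}$$

*The case $\ell=0$.* Start with an offset $(e,0)$, whose step is exact. After each exact step, made with a matrix $\operatorname{diag}(1,S)$, restart with $\zeta=\epsilon(\sqrt S,1)$. By (4.4) and (4.1), the following offset is longitudinal, nonzero and $O(\epsilon^2)$. As $\epsilon\to0$, the matrix that goes with it tends to

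$$U\big(\operatorname{diag}(1,S),(\sqrt S,1),(\sqrt S,0)\big).$$

The first entry of this matrix is $b_\eta:=\frac12+1/\max\{1,2\eta\}>1$, whatever the value of $S$. Take $\epsilon$ so small that $b\ge(1+b_\eta)/2$. The block then continues with longitudinal steps, the first of which has ratio at least $(b_\eta-1)/(b_\eta+1)$. This settles the case $\ell=0$.

*The case $\ell=1$.* Call a state *oblique* if its offset is $\epsilon_0d$, with $d=(z,1)$, and its matrix $B$ satisfies

$$\tfrac12<z\le1,\qquad b\ge1,\qquad(b-1)z+w=0.$$

The step from an oblique state is exact. The initial state is oblique if we take $z=1$. By (4.4), an oblique state is also reached after a block of longitudinal steps by restarting with $\zeta=\epsilon(1,1)$, where $\epsilon/e$ is small and negative.

From an oblique state, a restart vector $\zeta$ produces the matrix

$$B(\zeta)=U\big(B,d,L_*(d-\zeta/\epsilon_0)\big).$$

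Both $Bd$ and $L_*d$ have first component $z$. The first row of $B(\zeta)$ therefore satisfies

$$(b(\zeta)-1)z+w(\zeta)=-\theta\,\zeta_u/\epsilon_0,\qquad\theta>0. \tag{4.5}$$

Put $\beta:=d^TBd$. Since $d^TL_*d=z^2-1\le0$, the update is corrected at $\zeta=0$, and

$$d^TB(0)d=\eta\beta,\qquad b(0)=b+\Big(\frac1\eta-1\Big)\frac{z^2}\beta>b. \tag{4.6}$$

We claim that the next state can be made oblique as well. Fix a small $\tau>0$. For $z'\in[z-\tau,z]$ and $\zeta=\epsilon(z',1)$ with $\epsilon/\epsilon_0<0$, consider the continuous function

$$F(z'):=(b(\zeta)-1)z'+w(\zeta).$$

By (4.5), $F(z)>0$, while $F(z-\tau)\to-(b(0)-1)\tau<0$ as $\epsilon\to0$. So $F$ has a zero for every sufficiently small $|\epsilon|$. If $\tau$ and $|\epsilon|$ are small enough, this zero gives an oblique state. By (4.6), its value of $\beta$ is at most $(1+\eta)/2$ times the previous one.

In an oblique state, the Cauchy–Schwarz inequality gives $z^2\le b\beta$, hence $b\ge1/(4\beta)$. Repeating the claim therefore makes $b$ as large as we wish.

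For $j=1,2,\dots$, pass through oblique states until $b\ge j$, and then restart with a small vector $(\epsilon,0)$. By (4.6), the resulting longitudinal block starts with $b>j$. At its end, return to an oblique state. For fixed $N$ and large $j$, the first $N$ steps of the $j$-th longitudinal block multiply the offset by at least

$$\prod_{i=0}^{N-1}\Big(1-\frac1{j\eta^i}\Big).$$

This product tends to $1$ as $j\to\infty$. Lemma 4.1 now gives (4.3), and $(L_k)$ is unbounded because $b$ is. □

**Remark.** The usual line search accepts these runs. Let $\Theta:=f+p\|c\|$, with any fixed $p>0$ and any norm on $\mathbb R^m$. Compare $\Theta(x_{k+1})-\Theta(x_k)$ with the directional derivative $\nabla f(x_k)^T\delta_k-p\|c(x_k)\|$, for the runs of Theorem 3.3 and those constructed for (4.3).

On oblique steps, $\|c(x_k)\|$ is of the order of $\|x_k\|$ and all the other terms are $O(\|x_k\|^2)$, so the quotient tends to $1$. On a longitudinal step $u\mapsto\kappa u$, the two quantities are $-\frac12(1-\kappa^2)u^2$ and $-(1-\kappa)u^2$, up to errors $o((1-\kappa)u^2)$. In Section 3 this follows from $\nu>2$. In this section the formulas hold exactly for the offsets, except on exact steps, where (4.2) bounds the error.

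The lower limit of the quotient is thus at least $\frac12$. Armijo's condition with any constant below $\frac12$ accepts the unit step for all large $k$.

## 5. The algorithm with longitudinal updates

In all these examples the damage is done by updates along oblique steps. We now remove them. Let $\omega>0$ be any constant.

**Algorithm LP.** Proceed as in Algorithm P, with statement 3 replaced by:

3′. If $\|c(x_k)\|\le\omega\|\delta_k\|^{3/2}$, set $L_{k+1}:=U(L_k,\delta_k,\gamma_k)$. Otherwise set $L_{k+1}:=L_k$.

Since $A(x_k)\delta_k=-c(x_k)$, the test selects nearly longitudinal steps. Criteria of this kind come from the reduced methods of Nocedal and Overton (1985) and Gilbert (1988). The new point is that, with a full symmetric matrix, the steps that fail the test are superlinear too.

We use the function $\psi(B):=\operatorname{tr}B-\log\det B-n\ge0$ of Byrd and Nocedal (1989). Its sublevel sets are compact sets of positive definite matrices. Let $\varphi(\beta):=\beta-1-\log\beta$.

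**Lemma 5.1.** *Let $B$ be positive definite and $\|d\|=1$. Write $Bd=\beta d+h$ with $h^Td=0$. Then*

$$\psi(U(B,d,d))\le\psi(B)-(1-\eta)\big(\varphi(\beta)+\|h\|^2/\beta\big).$$

**Proof.** We have $\bar\gamma=\bar\beta d+(1-\theta)h$, with $\bar\beta=\theta+(1-\theta)\beta$. Either $\theta=1$ or $\bar\beta=\eta\beta$, and in both cases $1-\theta\le\eta$. By (2.1) and (2.2),

$$\psi(U(B,d,d))-\psi(B)=\varphi(\bar\beta)-\varphi(\beta)+\Big(\frac{(1-\theta)^2}{\bar\beta}-\frac1\beta\Big)\|h\|^2.$$

Convexity and $\varphi(1)=0$ give $\varphi(\bar\beta)\le\eta\varphi(\beta)$. From $\bar\beta\ge(1-\theta)\beta$ we get $(1-\theta)^2/\bar\beta\le\eta/\beta$. □

**Theorem 5.2.** *Let $x_*$ be a regular solution, $\eta\in(0,1)$ and $\omega>0$. Let $\mathcal L$ be a compact set of symmetric positive definite matrices. There is a neighborhood $V$ of $x_*$ such that, for $x_0\in V$ and $L_0\in\mathcal L$, Algorithm LP is well defined and:*

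*(i) the sequences $(L_k)$ and $(L_k^{-1})$ are bounded;*

*(ii) either the algorithm stops at $x_*$, or $x_k\to x_*$ with the rate (1.4).*

*If $L_*$ is positive definite on $\mathbb R^n$, the same holds for Algorithm P.*

**Proof.** Choose $\varrho\ge0$ such that $L_*+\varrho A_*^TA_*$ is positive definite. This number is used only in the proof. Change variables so that

$$x_*=0,\qquad L_*+\varrho A_*^TA_*=I.$$

The norm in the test is replaced by an equivalent one, which affects only constants. Let $P$ be the orthogonal projector on $\operatorname{Ker}A_*$, so that $PL_*=P$. Put

$$\bar\psi:=1+\max_{\mathcal L}\psi,\qquad\mathcal B:=\{B>0:\psi(B)\le\bar\psi\},$$

$$E_k:=I-L_k,\qquad\epsilon_k:=\frac{\|E_k\delta_k\|}{\|\delta_k\|},\qquad R_k:=\frac{\|x_{k+1}\|}{\|x_k\|}.$$

*Estimates for one iteration.* Suppose that $L_k\in\mathcal B$ and that $x_k$ is small. System (1.2) is then uniformly nonsingular, so $\delta_k$ and $\lambda_{k+1}-\lambda_*$ are $O(\|x_k\|)$. Expand (1.2) about the solution and apply $P$ to the first equation:

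$$Px_k=-PL_k\delta_k+O(\|x_k\|^2),\qquad A_*x_k=-A_*\delta_k+O(\|x_k\|^2).$$

It follows that $\|x_k\|\le C\|\delta_k\|$, so the algorithm stops only at $0$. We assume from now on that it does not stop. The same relations give

$$x_{k+1}=PE_k\delta_k+O(\|x_k\|^2). \tag{5.1}$$

Hence there is $C_1\ge1$ such that

$$R_k\le C_1,\qquad R_k\le C_1(\epsilon_k+\|x_k\|). \tag{5.2}$$

If iteration $k$ makes an update, then

$$\gamma_k=L_*\delta_k+O(\|\delta_k\|^2)=\delta_k+\varrho A_*^Tc(x_k)+O(\|\delta_k\|^2)=\delta_k+O(\|\delta_k\|^{3/2}). \tag{5.3}$$

Thus $L_{k+1}=U(L_k,\delta_k,\delta_k)+O(\|x_k\|^{1/2})$. On compact subsets of $(0,\infty)$ we have $\varphi(\beta)\ge(\beta-1)^2/C$. So Lemma 5.1 gives constants $C_2,C_3>0$ with

$$\psi(L_{k+1})\le\psi(L_k)-C_2\,\epsilon_k^2+C_3\|x_k\|^{1/2}. \tag{5.4}$$

If iteration $k\ge1$ skips the update, and the estimates above hold at $k-1$ and $k$, then $\|\delta_k\|^{3/2}\le C\|c(x_k)\|\le C\|\delta_{k-1}\|^2$. Therefore

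$$R_{k-1}\le C\|x_{k-1}\|^{1/3}. \tag{5.5}$$

*Convergence.* Let $\tau:=1/(4C_1)$. Call iteration $k$ *fast* if $R_k\le\tau$, and *slow* otherwise. Fix an integer $N\ge4C_1^2\bar\psi/(C_2\tau^2)$. We show by induction that, if $\|x_0\|$ is small enough,

$$L_k\in\mathcal B,\qquad\|x_k\|\le(2C_1)^{N+1}\,2^{-k}\,\|x_0\|. \tag{5.6}$$

This is true for $k=0$. Assume it for all $k<j$. Taking $\|x_0\|$ small, independently of $j$, we can ensure that:

- the preceding estimates hold for $k<j$, and $C_1\|x_k\|\le\tau/2$;
- the right side of (5.5) is at most $\tau$;
- $C_3\sum_{k<j}\|x_k\|^{1/2}\le1$.

Summing (5.4) over the updates gives

$$\psi(L_j)+C_2\sum_{k<j,\ k\text{ an update}}\epsilon_k^2\le\bar\psi. \tag{5.7}$$

In particular, $L_j\in\mathcal B$.

By (5.2), a slow iteration with an update has $\epsilon_k\ge\tau/(2C_1)$. By (5.7), there are at most $N$ of these. By (5.5), every iteration $k\ge1$ without an update follows a fast one. Hence, if $F$ of the first $j$ iterations are fast, at most $F+N+1$ are slow. Then $j\le2F+N+1$, and

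$$\frac{\|x_j\|}{\|x_0\|}\le C_1^{F+N+1}\tau^F=C_1^{N+1}4^{-F}\le(2C_1)^{N+1}2^{-j}.$$

This proves (5.6), and with it (i) and $x_k\to0$.

*The rate.* By (5.7) and (5.2), $\epsilon_k\to0$ and $R_k\to0$ along the iterations with an update. Suppose that $R_k$ stays above a positive number along an infinite set $\mathcal K$ of iterations without an update.

For large $k\in\mathcal K$, iteration $k+1$ makes an update, since otherwise (5.5) would force $R_k$ to be small. Thus $\epsilon_{k+1}\to0$ and $R_{k+1}\to0$ along $\mathcal K$. The second limit means that $\delta_{k+1}=-x_{k+1}+o(\|x_{k+1}\|)$. Since $E_{k+1}=E_k$ is bounded, the first limit then gives

$$E_kx_{k+1}=o(\|x_{k+1}\|),\qquad k\in\mathcal K. \tag{5.8}$$

By (5.1), $Px_{k+1}=x_{k+1}+O(\|x_k\|^2)$. Take the scalar product of (5.1) with $x_{k+1}$ and use the symmetry of $E_k$:

$$\|x_{k+1}\|^2=\delta_k^TE_kx_{k+1}+O(\|x_k\|^3)=o(\|x_k\|^2),\qquad k\in\mathcal K.$$

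This contradicts the choice of $\mathcal K$, and proves (ii).

Finally, if $L_*$ is positive definite, take $\varrho=0$. Then (5.3) holds without the test, and the proof applies to Algorithm P with an update at every iteration. □

**Remarks.** The last part of the proof needs the whole vector in (5.8) to be small. A reduced update controls only its tangent part, which is why the examples of Byrd (1985) and Yuan (1985) are possible. The full update also records the transversal part of $\gamma_k$ along longitudinal steps. By symmetry, this is the information that an oblique step requires.

The neighborhood $V$ is uniform in $L_0\in\mathcal L$. The rate (1.4) therefore holds for any run of a globalized version of Algorithm LP that converges to a regular solution, eventually takes unit steps, and has $L_k$ and $L_k^{-1}$ bounded along some subsequence.

Theorems 4.2 and 5.2 together show that the classical hypothesis on $L_*$ is exactly what Powell's method needs.

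**Corollary 5.3.** *Let $\eta\in(0,1)$ and $1\le m<n$. Let $A_*$ be surjective, and let $L_*$ be symmetric and positive definite on $\operatorname{Ker}A_*$. The following are equivalent:*

*(i) $L_*$ is positive definite on $\mathbb R^n$;*

*(ii) for every $C^\infty$ problem with these matrices at a regular solution $x_*$, and every positive definite $L_0$, Algorithm P started close enough to $x_*$ either stops at $x_*$ or converges to it Q-superlinearly.*

## 6. Conclusion

Powell's correction keeps the SQP matrices positive definite, but it can overwrite longitudinal curvature that was already accurate. We have shown that this may recur indefinitely near a regular solution. The method then loses its Q-superlinear rate, and when $L_*$ has a negative eigenvalue it may have no Q-linear rate in any fixed number of steps. Restricting the updates to nearly longitudinal steps gives back the one-step rate and keeps the condition numbers bounded. It needs one evaluation of $\nabla f$, $c$ and $A$ per iteration and no augmentation parameter.

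Our counter-examples are special, since their constraints have zero curvature at the solution. An open set of bad initial data was obtained only for piecewise polynomial problems. We do not know whether Powell's method is Q-superlinear from almost every nearby starting point when the data are analytic. Theorem 5.2 is local, and its algorithm skips some updates. Combining it with a longitudinal search of Gilbert's type, so as to update usefully far from the solution, remains to be done.

## References

P. Armand, J.Ch. Gilbert (2000). A piecewise line-search technique for maintaining the positive definiteness of the matrices in the SQP method. Computational Optimization and Applications 16, 121–158.

L.T. Biegler, J. Nocedal, C. Schmid (1995). A reduced Hessian method for large-scale constrained optimization. SIAM Journal on Optimization 5, 314–347.

P.T. Boggs, J.W. Tolle (1995). Sequential quadratic programming. Acta Numerica 4, 1–51.

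P.T. Boggs, J.W. Tolle, P. Wang (1982). On the local convergence of quasi-Newton methods for constrained optimization. SIAM Journal on Control and Optimization 20, 161–171.

R.H. Byrd (1985). An example of irregular convergence in some constrained optimization methods that use the projected Hessian. Mathematical Programming 32, 232–237.

R.H. Byrd, J. Nocedal (1989). A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM Journal on Numerical Analysis 26, 727–739.

R.H. Byrd, R.A. Tapia, Y. Zhang (1992). An SQP augmented Lagrangian BFGS algorithm for constrained optimization. SIAM Journal on Optimization 2, 210–241.

T.F. Coleman, A.R. Conn (1984). On the local convergence of a quasi-Newton method for the nonlinear programming problem. SIAM Journal on Numerical Analysis 21, 755–769.

Y.-H. Dai (2002). Convergence properties of the BFGS algorithm. SIAM Journal on Optimization 13, 693–701.

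J.Ch. Gilbert (1987). Maintaining the positive definiteness of the matrices in reduced secant methods for equality constrained optimization. IIASA Working Paper WP-87-123.

J.Ch. Gilbert (1988). Mise à jour de la métrique dans les méthodes de quasi-Newton réduites en optimisation avec contraintes d'égalité. RAIRO Modélisation Mathématique et Analyse Numérique 22, 251–288.

J.Ch. Gilbert (1997). On the realization of the Wolfe conditions in reduced quasi-Newton methods for equality constrained optimization. SIAM Journal on Optimization 7, 780–813.

C.B. Gurwitz (1994). Local convergence of a two-piece update of a projected Hessian matrix. SIAM Journal on Optimization 4, 461–485.

S.P. Han (1976). Superlinearly convergent variable metric algorithms for general nonlinear programming problems. Mathematical Programming 11, 263–282.

J. Nocedal, M.L. Overton (1985). Projected Hessian updating algorithms for nonlinearly constrained optimization. SIAM Journal on Numerical Analysis 22, 821–850.

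M.J.D. Powell (1978,a). A fast algorithm for nonlinearly constrained optimization calculations. Numerical Analysis, Lecture Notes in Mathematics 630, 144–157. Springer.

M.J.D. Powell (1978,b). The convergence of variable metric methods for nonlinearly constrained optimization calculations. Nonlinear Programming 3, 27–63. Academic Press.

M.J.D. Powell (1984). The performance of two subroutines for constrained optimization on some difficult test problems. Numerical Optimization 1984, 160–177. SIAM.

R.A. Tapia (1988). On secant updates for use in general constrained optimization. Mathematics of Computation 51, 181–202.

M. Wagner, M.J. Todd (2000). Least-change quasi-Newton updates for equality-constrained optimization. Mathematical Programming 87, 317–350.

Y. Wu, Y. Wang, Y. Hu (2026). On primal superlinear convergence of stabilized sequential quadratic programming. arXiv:2611.36313.

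Y. Yuan (1984). On the least Q-order of convergence of variable metric algorithms. IMA Journal of Numerical Analysis 4, 233–239.

Y. Yuan (1985). An only 2-step Q-superlinear convergence example for some algorithms that use reduced Hessian approximations. Mathematical Programming 32, 224–231.
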